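# OPTIMAL RATES FOR CONVEX PROGRAMMING WITH CONTINUOUSLY VARYING SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenberg proved global convergence for a method that solves a convex program, differentiable or not, through convex subproblems that match it to first order at a base point and vary continuously with that point. We determine, within absolute constant factors, the best dimension-free rate that his hypotheses allow. Let the solution lie in a given ball of radius $R$, and measure error by the exact penalty function. Suppose that on this ball the model of the penalty function has a concave modulus of continuity $\omega$ in the base point and overestimates by at most $\delta\le\omega(R)$. Then the least worst-case error attainable from $N$ subproblems is of order $\delta+\omega(R/N^{3/2})$. The lower bound, whose examples have dimension growing with $N$, holds even for randomized methods with exact line searches. For overestimating models, no number of subproblems improves on the dimension-free guarantee of the first one.

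## 1. Introduction

Many algorithms for convex programming replace the objective and constraints by convex *models*, built at a base point, and solve the resulting subproblem. Han [9] made quadratic subproblems globally convergent by adding a line search on an exact penalty function. Rosenberg [15] extended this to general convex subproblems and nondifferentiable programs. His theorem assumes no bound on the approximation error. Its main requirements are that each model have the correct subdifferential at its base point and depend continuously on that point. The constraint models must be underestimates, but the objective model need not be.

No rate of convergence is given in [15]. It is natural to ask what rate these hypotheses can support, and whether another method could make better use of the same subproblems. We will see that two quantities decide the matter: the modulus of continuity $\omega$ of the penalty model in its base point, and the amount $\delta$ by which that model can overestimate.

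Later theories of models start instead from the error at distance $t$ from the base point. In [7,10] this error must be $o(t)$ uniformly, which Rosenberg's hypotheses do not imply. The accelerated methods of [6,8] accept underestimates with error $Lt^2/2+\epsilon$, and reach accuracy $O(LR^2/N^2+N\epsilon)$ in $N$ steps, where $R$ bounds the distance to a solution. For underestimates with $\omega(t)=Kt$, this yields only $O(KR/\sqrt N)$. A conditional gradient argument, as in [13], yields $O(KR/N)$.

We will prove that, for concave $\omega$ and $0\le\delta\le\omega(R)$, the best guarantee valid in all dimensions is of order
$$\delta+\omega(R/N^{3/2}).$$
For the underestimates just mentioned this is $KR/N^{3/2}$. No Lipschitz constant of the program appears. By comparison, Rosenberg's algorithm with underestimating models has worst-case order $\omega(R/N)$, provided that unit steps are allowed, the penalty is exact for the subproblems, and the points generated stay in the ball.

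The term $\delta$ cannot be reduced by any factor. Thus the freedom to overestimate the objective, which is harmless for convergence, rules out every dimension-free rate tending to zero. This is so even when the models are Lipschitz in the base point and coincide with the objective near it.

The closest earlier complexity results are those of Carmon et al. [4,5], who showed that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient, up to logarithms. Our exponent is the same, and our upper bound is in a similar spirit. A model, however, need not be exact on a ball of any fixed radius, and it carries information about distant points. Our examples must therefore conceal the solution from whole functions, and those functions must fit into one continuous family. We start from Nemirovski's maximum of staggered pieces [11] and construct such families for variants of it.

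Section 2 sets up the problem, and Section 3 treats the algorithms. Sections 4 and 5 give lower bounds for underestimating and overestimating models. The main theorem is assembled in Section 6, and Section 7 contains some final comments.

## 2. Instances and Methods

We write $\|\cdot\|$ for the Euclidean norm, $x(j)$ for the $j$th coordinate of $x$, and $e_j$ for the $j$th unit vector. We put $a^+=\max(0,a)$ and $a^-=\max(0,-a)$. The symbol ⊗ closes a proof.

Consider *program* $\mathcal C$:
$$\text{minimize } f_0(x)\quad\text{subject to } f_k(x)\le0,\quad k=1,\dots,p,$$
where each $f_k:\mathbb R^m\to\mathbb R$ is convex. The *subproblem* at the base point $y$ replaces each $f_k$ by a model $\bar f_k(\cdot,y)$. We assume:

**(H1)** $\mathcal C$ has a strictly feasible point, a bounded feasible region, and a unique solution $z$, and $f_0$ is bounded below.

**(H2)** Each $\bar f_k$ is jointly continuous. The function $\bar f_k(\cdot,y)$ is convex and has the same value and subdifferential at $y$ as $f_k$. For $k\ge1$ we have $\bar f_k(\cdot,y)\le f_k$.

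**(H3)** Every subproblem has a unique solution.

These are the hypotheses of Theorem 6 of [15], without its optional auxiliary parameter. We have added the normalization $\bar f_0(y,y)=f_0(y)$, which does not affect the subproblem solutions.

Fix $\rho>0$ and $R>0$. Let $X=\{x\mid\|x\|\le R\}$ and
$$\theta(x)=f_0(x)+\rho\sum_{k=1}^p f_k(x)^+,\qquad \bar\theta(x,y)=\bar f_0(x,y)+\rho\sum_{k=1}^p\bar f_k(x,y)^+ .$$
An *instance* is a program with models satisfying (H1)–(H3), such that $z\in X$ and $z$ minimizes $\theta$ on $\mathbb R^m$. For a given program, the last condition holds whenever $\rho$ is large enough (Corollary 3.2, [15]). The *error* of $x$ is $\operatorname{err}(x)=\theta(x)-\theta(z)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We will often use the elementary inequalities
$$\min(1,u)\,\omega(t)\le\omega(ut)\le\max(1,u)\,\omega(t),\qquad|\omega(t)-\omega(t')|\le\omega(|t-t'|).$$
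Let $\mathcal P(\omega,\delta)$ be the class of instances, of all dimensions, such that for $x,y,y'\in X$,
$$|\bar\theta(x,y)-\bar\theta(x,y')|\le\omega(\|y-y'\|),\tag{1}$$
$$\bar\theta(x,y)\le\theta(x)+\delta.\tag{2}$$
By uniform continuity, every instance satisfies (1) for some modulus, and then satisfies (2) with $\delta=\omega(2R)$. If the objective model is an underestimate, we may take $\delta=0$.

A *point query* at $y\in\mathbb R^m$ returns the whole functions $\bar f_0(\cdot,y),\dots,\bar f_p(\cdot,y)$. A *line query* returns these functions for every $y$ on a chosen line. In particular, it reveals $\theta$ on that line and permits any line search. A *method* knows $m,R,\rho,\omega,\delta$, makes $N$ adaptive queries, and outputs a point. Its computation is unrestricted.

Let $E_N(\omega,\delta)$ be the infimum, over deterministic methods with $N$ point queries, of the worst error on $\mathcal P(\omega,\delta)$. Define $E_N^*(\omega,\delta)$ in the same way for randomized methods with $N$ line queries, using expected error. Then $E_N^*\le E_N$. Throughout, $N\ge1$.

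## 3. Rates for Two Algorithms

The next lemma is the source of all our rates. Its point is that the term containing $\omega$ is multiplied by the step length.

**LEMMA 1.** *Suppose an instance satisfies (1). Let $x,v,y\in X$, let $0\le t\le1$, and let $x'=(1-t)x+tv$. Then*
$$\theta(x')\le(1-t)\theta(x)+t\,\bar\theta(v,y)+t\,\omega(\|x'-y\|).$$

*Proof.* For each $k$, let $\ell_k$ be an affine function supporting $f_k$ at $x'$. By (H2), it also supports $\bar f_k(\cdot,x')$ there. Let $\ell=\ell_0+\rho\sum\ell_k$, summed over those $k\ge1$ with $f_k(x')>0$. Then $\ell\le\theta$, $\ell\le\bar\theta(\cdot,x')$, and $\ell(x')=\theta(x')$. Hence
$$\theta(x')=(1-t)\ell(x)+t\ell(v)\le(1-t)\theta(x)+t\,\bar\theta(v,x').$$
Now apply (1). ⊗

Put $A_i=i(i+1)/2$ and $t_i=2/(i+1)$. For $i\ge1$ we have $A_it_i=i$ and $A_i(1-t_i)=A_{i-1}$.

Rosenberg's *algorithm* $\mathcal A$ finds the solution $z_i$ of the subproblem at $x_i$. It then takes $x_{i+1}$ to minimize $\theta$ on $\{x_i+\alpha(z_i-x_i)\mid0\le\alpha\le\beta\}$. The example in part ii) below adapts the zigzagging of the Frank–Wolfe method [3].

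**THEOREM 1.** *Let $\beta\ge1$.*

*i) Suppose $\mathcal A$ is applied to an instance in $\mathcal P(\omega,\delta)$, and that for $i<N$ we have $x_i,z_i\in X$ and $z_i$ minimizes $\bar\theta(\cdot,x_i)$. Then $\operatorname{err}(x_N)\le\delta+\omega(8R/N)$.*

*ii) For each $\omega$ and $N$, there are an instance in $\mathcal P(\omega,0)$ with $m=2$ and a starting point for which these suppositions hold and $\operatorname{err}(x_N)\ge\omega(R/N)/500$.*

*Proof.* i) The line search does at least as well as the step $t_i$, and $\bar\theta(z_{i-1},x_{i-1})\le\theta(z)+\delta$. By Lemma 1,
$$A_i\operatorname{err}(x_i)\le A_{i-1}\operatorname{err}(x_{i-1})+i\delta+i\,\omega(2Rt_i).$$
Sum over $i$ and apply Jensen's inequality with the weights $i/A_N$.

ii) By rescaling, assume $R=2$. Write $x=(a,b)$, and put $r=1/(8N)$ and $\lambda=\omega(2r)/32$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(a)=4\max(-1,\min(1,a/r))$. Let
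$$f_0=\lambda\big(\varphi(a)+a^2/8+b^2\big),\qquad f_1=\bar f_1=(4\lambda/\rho)\big(\max(|a|,|b|)-1\big).$$
The objective model at $(a',b')$ replaces $\varphi$ by its tangent at $a'$. Then (H1)–(H3) hold, $z=0$ minimizes $\theta$, and (2) holds with $\delta=0$. Projection onto the feasible square does not increase $\bar\theta(\cdot,y)$, so each subproblem solution minimizes that function.

The derivative of the tangent with respect to $a'$ is $\varphi''(a')(a-a')$ almost everywhere, and $|a-a'|\le4$ on $X$. Over a distance $t$, the function $\varphi'$ changes by at most $8\min(1,t/(2r))$. The model therefore changes by at most $32\lambda\min(1,t/(2r))\le\omega(t)$, which is (1).

Start at $(r,1)$. We show by induction that, for $i\le N$,
$$|a_i|\le r,\qquad|\varphi'(a_i)|\ge1/4,\qquad1-2ri\le b_i\le1.$$
This is clear for $i=0$. Suppose it holds for some $i<N$; by symmetry, let $a_i>0$. Then $z_i=(-1,0)$. At a point $(a,b)$ between $x_i$ and $z_i$, the derivative of $\theta/\lambda$ with respect to $\alpha$ is
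$$-(1+a_i)\big(\varphi'(a)+a/4\big)-2b_ib.$$
It is negative at $\alpha=0$. It is positive when $a=-r$, which occurs at some $\alpha\le2r$. The line search ends at its zero, so $|a_{i+1}|\le r$ and $b_i\ge b_{i+1}\ge b_i-2r\ge3/4$. Also
$$|\varphi'(a_{i+1})|\ge\frac{2(3/4)^2}{9/8}-\frac r4>\frac14 .$$
This completes the induction. Finally, $\operatorname{err}(x_N)\ge9\lambda/16\ge(9/4096)\,\omega(R/N)$. ⊗

To do better, we use Nesterov's acceleration [12] in the form given by Auslender and Teboulle [1].

**Algorithm $\mathcal B$.** Let $x_0=v_0=0$ and $\gamma_0\ge0$. For $i=1,2,\dots$

1) query $y_i=(1-t_i)x_{i-1}+t_iv_{i-1}$;

2) let $v_i$ minimize $i\,\bar\theta(x,y_i)+\frac12\gamma_{i-1}\|x-v_{i-1}\|^2$ over $x\in X$;

3) let $x_i=(1-t_i)x_{i-1}+t_iv_i$, and choose $\gamma_i\ge0$.

Define
$$d_i=\|v_i-v_{i-1}\|,\qquad\epsilon_i=A_i\theta(x_i)-A_{i-1}\theta(x_{i-1})-i\,\bar\theta(v_i,y_i).$$
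The second rule below is the balance rule of Rodomanov et al. [14]. It costs one extra evaluation of $\theta$ per step, and needs no knowledge of $\omega$, $\delta$, or $N$.

**THEOREM 2.** *Let $\mathcal B$ be applied to an instance in $\mathcal P(\omega,\delta)$.*

*i) Let $\psi(S)=A_N\,\omega(4SN^{-3/2})$, and let every $\gamma_i$ equal $\gamma=\psi'(R)/R$, where $\psi'$ is the right derivative. Then $\operatorname{err}(x_N)\le\delta+\omega(4RN^{-3/2})$.*

*ii) Let $D=2R$, $\gamma_0=0$, and*
$$\gamma_i=\gamma_{i-1}+\frac{(\epsilon_i-\gamma_{i-1}d_i^2/2)^+}{D^2+d_i^2/2}.$$
*Then $\operatorname{err}(x_N)\le\delta+6\,\omega(4RN^{-3/2})$ for every $N$.*

*Proof.* All points generated lie in $X$, and $\|x_i-y_i\|=t_id_i$. By Lemma 1,
$$\epsilon_i\le i\,\omega(t_id_i).\tag{3}$$
Let $r_i=\|z-v_i\|$. The optimality of $v_i$ gives
$$i\,\bar\theta(v_i,y_i)\le i\,\bar\theta(z,y_i)+\tfrac12\gamma_{i-1}(r_{i-1}^2-r_i^2-d_i^2).$$
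With $U_i=A_i(\operatorname{err}(x_i)-\delta)$, it follows from (2) that
$$U_i-U_{i-1}\le\epsilon_i+\tfrac12\gamma_{i-1}(r_{i-1}^2-r_i^2-d_i^2).\tag{4}$$

i) Let $S=(\sum_{i\le N}d_i^2)^{1/2}$. By (3) and the inequalities of Jensen and Cauchy,
$$\sum_{i\le N}\epsilon_i\le A_N\,\omega\Big(\frac2{A_N}\sum_{i\le N}d_i\Big)\le\psi(S)\le\psi(R)+\gamma R(S-R).$$
Summing (4), we obtain
$$U_N\le\psi(R)+\gamma R(S-R)+\tfrac12\gamma(R^2-S^2)=\psi(R)-\tfrac12\gamma(S-R)^2\le\psi(R).$$

ii) The rule implies $(\gamma_i-\gamma_{i-1})D^2=(\epsilon_i-\gamma_id_i^2/2)^+$. Since $r_i,d_i\le D$, the right side of (4) is at most
$$2(\gamma_i-\gamma_{i-1})D^2+\tfrac12\gamma_{i-1}r_{i-1}^2-\tfrac12\gamma_ir_i^2.$$
Hence $U_N\le2\gamma_ND^2$.

Put $W=\omega(4RN^{-3/2})$, $\Gamma=N^2W/(2D^2)$, and $u_i=d_i\sqrt N/D$. For $i\le N$, (3) and concavity give
$$\epsilon_i\le i\,\omega(2d_i/i)\le N\omega(2d_i/N)\le NW\max(1,u_i).$$
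Thus, whenever $\gamma_i>\Gamma$,
$$(\gamma_i-\gamma_{i-1})D^2\le NW\big(\max(1,u_i)-u_i^2/4\big)^+\le NW.$$
It follows that $\gamma_ND^2\le\Gamma D^2+N^2W=\frac32N^2W$. Therefore $U_N\le3N^2W\le6A_NW$. ⊗

## 4. Lower Bounds: Part 1

We first dispose of the side conditions on an instance. A *seed with constant* $\Lambda>0$ is a pair of functions $g$ on $\mathbb R^m$ and $\bar g$ on $\mathbb R^m\times\mathbb R^m$ such that

- $g$ and every $\bar g(\cdot,y)$ are convex and $\Lambda$-Lipschitz, and $|g(0)|\le\Lambda R$;
- $\bar g$ is jointly continuous;
- for every $y$, the function $\bar g(\cdot,y)$ coincides with $g$ on a neighborhood of $y$.

The seed has *type* $(\omega,\delta)$ if (1) and (2) hold with $g,\bar g$ in place of $\theta,\bar\theta$. Let $P$ and $\Pi$ be the projections onto $X$ and $3X$.

**LEMMA 2.** *Let $(g,\bar g)$ be a seed of type $(\omega,\delta)$ with constant $\Lambda$. Let $\mu>0$ and $q(x)=11\Lambda(\|x\|-2R)$. Then*
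$$\begin{aligned}f_0(x)&=\max\{g(x),q(x)\}+\mu\|x\|^2,\\ \bar f_0(x,y)&=\max\{\bar g(x,\Pi y),q(x)\}+\mu\|x\|^2,\\ f_1(x)&=\bar f_1(x,y)=(\Lambda/\rho)(\|x\|-R)\end{aligned}\tag{5}$$
*define an instance in $\mathcal P(\omega,\delta)$. For every $x$,*
$$\operatorname{err}(x)\ge g(Px)-\min_Xg-\mu R^2.$$

*Proof.* Both $|g(x)|$ and $|\bar g(x,\Pi y)|$ are at most $\Lambda(\|x\|+7R)$. Hence $q$ lies strictly below both functions on $X$, and strictly above both when $\|x\|\ge3R$. Considering the cases $y\in3X$ and $y\notin3X$, we see that $\bar f_0(\cdot,y)=f_0$ near $y$. This gives (H2). The feasible region is $X$, and strong convexity gives (H1) and (H3).

For arguments in $X$, the functions $\theta,\bar\theta$ are $g,\bar g$ plus $\mu\|x\|^2$, so (1) and (2) hold. For every $x$,
$$\theta(x)\ge g(x)+\Lambda\|x-Px\|+\mu\|x\|^2\ge\theta(Px)\ge g(Px).$$
Thus $z$ minimizes $\theta$. The last claim follows from $\theta(z)\le\min_Xg+\mu R^2$. ⊗

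Our randomized lower bounds hide $n=N+1$ coordinates, which are disclosed one at a time. The next lemma is a form of the usual argument for such chains.

**LEMMA 3.** *Let $\eta,\Delta>0$. Suppose that for each $m$ and each $s\in\{1,\dots,m\}^n$ there is a seed $(g_s,\bar g_s)$ of type $(\omega,\delta)$, with a constant independent of $s$. Suppose also that*

*a) for each $i\le N$ there is a map $\Phi_i$ such that $\bar g_s(\cdot,y)=\Phi_i(y,s_1,\dots,s_i)$ whenever $y(s_l)\le\eta$ for all $l\ge i$;*

*b) $g_s(x)-\min_Xg_s\ge\Delta$ whenever $x(s_n)\le\eta$.*

*Then $E_N^*(\omega,\delta)\ge\Delta$.*

*Proof.* Fix $m$ and $0<\mu<\Delta/R^2$, and form the instances (5). Draw $s_1,\dots,s_n$ independently and uniformly, and condition on the method's own random choices.

Consider a simulated run in which the $i$th query is answered by (5), with $\Phi_i(\Pi y,s_1,\dots,s_i)$ in place of $\bar g_s(\cdot,\Pi y)$. If these answers fit no instance, let the method continue in any fixed way. Let $F_i$ be the linear span of the $i$th line, and let $F_n$ be the span of the output. Each $F_i$ has dimension at most two and depends only on $s_1,\dots,s_{i-1}$.

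The squared lengths of the projections of $e_1,\dots,e_m$ onto $F_i$ sum to at most $2$. So at most $18R^2/\eta^2$ of these lengths exceed $\eta/(3R)$. For every other index $j$ we have $y(j)\le\eta$ on $F_i\cap3X$. Now $s_l$ is independent of $F_i$ for $l\ge i$. Therefore, with probability at least
$$1-\frac{18n^2R^2}{m\eta^2},\tag{6}$$
we have $y(s_l)\le\eta$ for all $i\le l\le n$ and all $y\in F_i\cap3X$.

Both $P$ and $\Pi$ map $F_i$ into itself. On this event, a) shows that the simulated run is the true run. By b) and Lemma 2, its error is at least $\Delta-\mu R^2$. Errors are nonnegative, so for some $s$ the expected error is at least $\Delta-\mu R^2$ times (6). Let $m\to\infty$ and $\mu\to0$. ⊗

In the next two theorems we use
$$V(x)=G\sum_{j=1}^m x(j)^-,$$
for a suitable $G>0$. The function $V(x)-c\,x(j)^+$ is convex for $0\le c\le G$, since its slopes in $x(j)$ are $-G$ and then $-c$. It also never exceeds $V$. This allows a model to conceal such a piece on the whole space.

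**THEOREM 3.** *For every modulus $\omega$,*
$$E_N^*(\omega,0)\ge e^{-1}\,\omega\big(R(N+1)^{-3/2}\big).$$

*Proof.* Put $\sigma=R/\sqrt n$, $r=\sigma/n$, and $h_k=(1-1/n)^{k-1}\omega(r)$ for $1\le k\le n$. Let $G=h_1/\sigma$ and $0<\eta\le r/n$. Given $s$, define
$$a_k(x)=h_k\big(1-x(s_k)^+/\sigma\big),\qquad c_1(y)=0,\qquad c_k(y)=\omega\big((r-y(s_{k-1}))^+\big)\quad(k\ge2),$$
and
$$g(x)=V(x)+\max_k a_k(x)^+,\qquad\bar g(x,y)=V(x)+\max_k\big(a_k(x)-c_k(y)\big)^+.$$
These functions are continuous and convex in $x$, and $\Lambda=G(\sqrt m+1)$ serves as the constant. We have $\bar g(\cdot,y)\le g$. Each $c_k$ has modulus $\omega$, so (1) holds.

Suppose that $k\ge2$ and $a_k(y)\ge a_{k-1}(y)$. Then $a_{k-1}(y)\le h_k=(1-1/n)h_{k-1}$, which forces $y(s_{k-1})\ge r$ and so $c_k(y)=0$. Thus any piece that attains $\max_ka_k(y)$ is left unchanged in $\bar g(\cdot,y)$. The other pieces are inactive near $y$ and are only lowered. Hence $\bar g(\cdot,y)=g$ near $y$, and we have a seed of type $(\omega,0)$.

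To verify a), suppose $y(s_l)\le\eta$ for all $l\ge i$. For $k>i$ and every $x$,
$$c_k(y)\ge\omega\big((1-1/n)r\big)\ge h_2\ge a_k(x).$$
The pieces with $k>i$ can therefore be deleted from $\bar g(\cdot,y)$. What remains involves only $s_1,\dots,s_i$.

To verify b), take the point with coordinates $\sigma$ on $\{s_1,\dots,s_n\}$ and zero elsewhere. It lies in $X$, and $g$ vanishes there. If $x(s_n)\le\eta$, then $g(x)\ge h_n(1-\eta/\sigma)$.

Apply Lemma 3 and let $\eta\to0$. Since $h_n\ge\omega(r)/e$, the result follows. ⊗

With $\eta=r/n$, formula (6) shows that dimension $m=36n^7$ already gives a fixed fraction of this bound.

## 5. Lower Bounds: Part 2

In Theorem 3 the heights $h_k$ had to be well separated, because continuity limits how quickly a concealed piece can be raised into view. An overestimating model can instead cover the concealed pieces with a floor. The heights may then be arbitrarily small, and the chain arbitrarily long.

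**THEOREM 4.** *If $0<\delta\le\omega(R)$, then $E_N^*(\omega,\delta)\ge\delta$ for every $N$. The bound holds on instances whose constraint is modeled exactly and whose objective model overestimates $f_0$, coincides with $f_0$ near the base point, and is Lipschitz in the base point.*

*Proof.* Fix $0<\kappa<1$, and put
$$K=\delta/R,\qquad G=\frac{NK}{1-\kappa},\qquad M=1+\frac G{(1-\kappa)K}.$$
Let $h_n=0$ and $h_k=M(h_{k+1}+K\eta)$ for $k=N,\dots,1$. These numbers decrease with $k$ and are proportional to $\eta$. Take $\eta>0$ so small that $h_1<(1-\kappa)\delta$ and $K\eta<\kappa^2\delta$. Given $s$, define
$$a_k(x)=h_k-G\,x(s_k)^+\quad(k\le N),\qquad a_n(x)=-\kappa K\min\{R,x(s_n)^+\},$$
$$b_k(y)=h_{k+1}+K\eta-K\max\{\eta,y(s_k),y(s_n)\}\quad(k\le N).$$
Let $a=\max\{a_1,\dots,a_n\}$ and $b=\max\{h_1-\delta,b_1,\dots,b_N\}$, and set
$$g(x)=V(x)+a(x),\qquad\bar g(x,y)=V(x)+\max\{a(x),b(y)\}.$$
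Again these functions are continuous and convex in $x$, and $\Lambda=G(\sqrt m+1)$ serves as the constant.

To see that they form a seed, it suffices to prove $b(y)<a(y)$. First, $h_1-\delta<-\kappa\delta\le a(y)$. Next fix $k\le N$, and let $\tau=\max\{\eta,y(s_k),y(s_n)\}$. Then
$$a(y)\ge\max\{h_k-G\tau,\,-\kappa K\tau\}.$$
If $(1-\kappa)K\tau>h_{k+1}+K\eta$, then $b_k(y)<-\kappa K\tau$. Otherwise $G\tau\le(M-1)(h_{k+1}+K\eta)$, and so
$$h_k-G\tau\ge h_{k+1}+K\eta>b_k(y).$$
In both cases $b_k(y)<a(y)$.

The function $b$ is $K$-Lipschitz with values in $[h_1-\delta,h_1]$. Since $\min(Kt,\delta)\le\omega(t)$, condition (1) holds. Also
$$0\le\bar g(x,y)-g(x)\le h_1+\kappa\delta<\delta.$$
The seed therefore has type $(\omega,\delta)$, and the instance (5) has the stated properties.

To verify a), suppose $y(s_l)\le\eta$ for all $l\ge i$. Then $b_k(y)=h_{k+1}$ for $k\ge i$, and $y(s_n)$ can be omitted from the other $b_k$. So $b(y)$ is determined by $y,s_1,\dots,s_{i-1}$. Moreover, $b(y)\ge h_{i+1}\ge a_l(x)$ for all $x$ and all $l>i$. Hence
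$$\bar g(\cdot,y)=V+\max\{a_1,\dots,a_i,b(y)\},$$
which involves only $s_1,\dots,s_i$.

To verify b), let
$$x^*=\kappa R\,e_{s_n}+(\delta/G)\sum_{k\le N}e_{s_k}.$$
Then $\|x^*\|\le R$ and $V(x^*)=0$. We have $a_k(x^*)\le h_1-\delta<-\kappa\delta$ for $k\le N$, and $a_n(x^*)\le-\kappa^2\delta$. Thus $\min_Xg\le-\kappa^2\delta$. On the other hand, $g(x)\ge a_n(x)\ge-K\eta$ when $x(s_n)\le\eta$.

Lemma 3 gives the lower bound $\kappa^2\delta-K\eta$. Let $\eta\to0$, and then $\kappa\to1$. ⊗

**COROLLARY 4.1.** *Consider the instances, of all dimensions, that satisfy (1) and $\bar\theta(x,y)\ge\theta(x)$ for $x,y\in X$. On this class the minimax error is exactly $\omega(R)$ for every $N\ge1$, for deterministic or randomized methods with point or line queries.*

*Proof.* Theorem 4 with $\delta=\omega(R)$ gives the lower bound. For the upper bound, let $x$ minimize $\bar\theta(\cdot,0)$ on $X$. Then
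$$\theta(x)\le\bar\theta(x,0)\le\bar\theta(z,0)\le\theta(z)+\omega(R).\qquad\otimes$$

The proof of Theorem 4 uses a dimension at least exponential in $N$. Against deterministic point queries, a different construction needs only linear dimension.

**THEOREM 5.** *Let $0<\delta\le\omega(R)$ and $m\ge3N+2$. Every deterministic method with $N$ point queries has error at least $\delta/20$ on some instance of dimension $m$ in $\mathcal P(\omega,\delta)$.*

*Proof.* Put $K=\delta/(6R)$, $G=3K\sqrt N$, $\Lambda=G+K$, and $\mu=\delta/(160R^2)$. Let $h_l=(\delta/160)(2+2G/K)^{1-l}$ for $l\ge1$. For $j\le2N$ define
$$\ell_j(x)=G\Big(x(j)-\frac1{2N}\sum_{k=1}^{2N}x(k)\Big),\qquad L=\max_j\ell_j.$$
These functions are $G$-Lipschitz, and $L\ge0$.

Let $y_i$ be the image under $\Pi$ of the $i$th query. Choose $j_i$ with $\ell_{j_i}(y_i)=L(y_i)$, and put
$$C_i(x,y)=L(x)+h_{i+1}+K\|x-y_i\|-3K\|y-y_i\|.$$
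Answer the query by (5), using
$$\max_{l\le i}\ \max\{\ell_{j_l}(x)+h_l,\ C_l(x,y_i)\}\tag{7}$$
in place of $\bar g(x,y_i)$. Let $\hat x$ be the output. Since $m\ge3N+2$, there is a unit vector $w$ orthogonal to $e_1,\dots,e_{2N},y_1,\dots,y_N$, and $\hat x$. Define
$$g(x)=\max\Big\{L(x)+K\langle w,x\rangle,\ \max_{l\le N}\big(\ell_{j_l}(x)+h_l\big)\Big\},$$
$$\bar g(x,y)=\max\Big\{g(x),\ \max_{l\le N}C_l(x,y)\Big\}.$$

We first check that the answers were correct. The function $C_i(\cdot,y_i)$ dominates $L+K\langle w,\cdot\rangle$, because $\langle w,y_i\rangle=0$. For $l>i$, it dominates $\ell_{j_l}+h_l$, and by the triangle inequality it dominates $C_l(\cdot,y_i)$. So $\bar g(\cdot,y_i)$ equals (7).

Next, for any $y$ and $l\le N$, let $\tau=\|y-y_l\|$. Then
$$g(y)-L(y)\ge\max\{-K\tau,\ h_l-2G\tau\}>h_{l+1}-2K\tau=C_l(y,y)-L(y).$$
For the strict inequality, use the first entry if $K\tau>h_{l+1}$ and the second otherwise. Hence $\bar g(\cdot,y)=g$ near $y$, and we have a seed with constant $\Lambda$.

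The function $\bar g$ is $3K$-Lipschitz in $y$, and $3Kt\le\omega(t)$ for $t\le2R$. For $x,y\in X$ we have $\bar g(x,y)-g(x)\le h_1+3KR\le\delta$. So the seed has type $(\omega,\delta)$.

Finally, choose a set $J\subset\{1,\dots,2N\}$ of size $N$ containing every $j_l$. Let $u(j)=-\delta/(16G)$ on $J$, let $u(j)=\delta/(16G)$ on the rest of $\{1,\dots,2N\}$, and let $u(j)=0$ elsewhere. Then $\|u\|\le R/4$, so $x^*=u-\frac34Rw$ lies in $X$. We have
$$g(x^*)\le\max\{\delta/16-\delta/8,\ h_1-\delta/16\}=h_1-\delta/16.$$
Since $\langle w,P\hat x\rangle=0$, we also have $g(P\hat x)\ge0$. By Lemma 2,
$$\operatorname{err}(\hat x)\ge\delta/16-h_1-\mu R^2=\delta/20.\qquad\otimes$$

## 6. The Optimal Rate Theorem

The preceding bounds combine as follows.

**THEOREM 6.** *Let $\omega$ be a modulus, let $0\le\delta\le\omega(R)$, and let $N\ge1$. Then*
$$\max\Big\{\delta,\ \frac1e\,\omega\Big(\frac R{(N+1)^{3/2}}\Big)\Big\}\le E_N^*(\omega,\delta)\le E_N(\omega,\delta)\le\delta+\omega\Big(\frac{4R}{N^{3/2}}\Big).$$
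*In particular, both minimax errors lie between $1/9$ and $4$ times $\delta+\omega(R/N^{3/2})$, and both tend to $\delta$ as $N\to\infty$.*

*Proof.* The upper bound is Theorem 2 i). The lower bound follows from Theorems 3 and 4, since $\mathcal P(\omega,0)\subset\mathcal P(\omega,\delta)$. For the constants, use $\omega(4t)\le4\omega(t)$, $(N+1)^{3/2}\le2^{3/2}N^{3/2}$, and $1+2^{3/2}e<9$. ⊗

## 7. Concluding Remarks

Our error controls both optimality and feasibility. If $u$ is a vector of Lagrange multipliers for $\mathcal C$ and $\rho>\|u\|_\infty$, then
$$f_0(x)-f_0(z)\le\operatorname{err}(x),\qquad\sum_{k\ge1}f_k(x)^+\le\frac{\operatorname{err}(x)}{\rho-\|u\|_\infty}.$$

The upper bounds use (2) only at $x=z$. They also allow the auxiliary parameter of [15] to change from step to step, provided that (1) and (2) hold for each of its values, because each use of Lemma 1 involves only one value.

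The lower bounds are statements about the whole class, and their examples depend on $N$. They are consistent with convergence on each fixed instance, and with faster rates for special models. In Han's subproblems, for example, the overestimation comes from a known quadratic term, which a method is free to remove.

When $\delta=\omega(R)$, the dimension in Theorem 5 is of the right order. One query at the origin confines $z$ to the convex body
$$\{x\in X\mid\bar\theta(x,0)\le\min_X\bar\theta(\cdot,0)+2\omega(R)\},$$
on which $\theta$ varies by at most $4\omega(R)$. After $N$ further queries, the center of gravity method has error at most $4\omega(R)(1-1/e)^{N/m}$ (Theorem 2.1, [2]). Thus $O(m)$ queries bring the error below $\delta/20$.

We have not determined whether a dimension polynomial in $N$ forces an error of order $\delta$ on randomized methods. Nor have we found the best constant in the term $\omega(R/N^{3/2})$.
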